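\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\Path}{\widehat{\mathcal F}_n}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Logistic Loss Restores the Curse of Dimensionality\\ for Shallow Network Classifiers on the Barron Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Barron class is the standard example on which networks with one hidden layer learn at dimension-free rates. We show that in classification this property depends on the surrogate loss, and that it fails for the logistic loss. Let the class probability range over a fixed Barron ball, under a margin condition. An overparametrized shallow ReLU network trained with the logistic loss and weight decay then has worst-case excess misclassification risk $(n^{1/d}\log n)^{-\Theta(1)}$, even if an oracle selects the weight decay after seeing the sample. This happens although a shallow network of bounded norm is a Bayes classifier. We also determine which smooth Lipschitz losses with a nondegenerate conditional risk avoid the curse. The exponent of the rate stays bounded away from zero as $d$ grows if and only if the link function of the loss is infinitely differentiable. The sample complexity is polynomial in the dimension and the inverse accuracy if and only if the link is analytic, and the degree in the inverse accuracy is bounded over all Barron radii if and only if the link is entire. Label smoothing or a second hidden layer removes the curse. The main tool is a converse to the calibration inequality that holds along the whole regularization path.
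\end{abstract}

\section{Introduction}
Since the work of Barron \cite{B93,B94}, the usual explanation of why neural networks can succeed in high dimensions has been that one hidden layer approximates functions with a finite Fourier moment at a dimension-free rate. Ko, Suh and Huo \cite{KSH} brought this explanation to classification as it is practised. They assume Barron-type regularity of the class probability $\eta$, train with the logistic loss, and bound the excess risk by a power of $n$ that does not involve the dimension $d$.

Their hypothesis concerns $\eta$, but the logistic loss asks the network to compute $\log(\eta/(1-\eta))$. They bridge the difference by using additional layers and by keeping $\eta$ away from $0$ and $1$. These may look like conveniences of the proof. A classifier needs only the sign of $2\eta-1$, and a shallow network provides that sign cheaply. We therefore ask whether a shallow network trained with the logistic loss and weight decay is dimension-free on the Barron class, and more generally for which losses this is true.

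For the logistic loss the answer is no. In general the answer is decided by the singularities, real and complex, of the \emph{link} $g$, which sends $2\eta-1$ to the optimal score. Table \ref{tab} compares this with earlier results.

\begin{table}[t]
\centering\small
\caption{Related results. The rows concern different models.}\label{tab}
\begin{tabular}{|l|c|l|p{4.1cm}|p{4.3cm}|}
\hline
Paper & Hidden layers & Loss & Target & Conclusion\\ \hline
\cite{B94,EMW} & 1 & square & Barron & dimension-free exponent\\
\cite{KSH} & $>10$ & logistic & $\eta$ of Barron type, away from $0,1$ & dimension-free exponent\\
\cite{POWSS} & 1 & square & not approximable with small norm & exponential sample size\\ \hline
This paper & 1 & logistic & $\eta$ Barron & rate $(n^{1/d}\log n)^{-\Theta(1)}$\\
This paper & 1 & regular & $\eta$ Barron & polynomial sample size iff the link is analytic\\ \hline
\end{tabular}
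\end{table}

\subsection{Main Contributions}
\begin{itemize}
\item We prove a converse to the calibration inequality (Theorem \ref{transfer}). If shallow networks cannot approximate the optimal \emph{score} of one problem, then there is a second problem, of comparable Barron norm, on which every network on the regularization path makes errors of \emph{sign}.
\item We determine the worst-case excess risk of shallow logistic classifiers up to constants in the exponent, jointly in $n$ and $d$ (Theorem \ref{logistic}). It is $n^{-\Theta(1/d)}$ in large fixed dimension and $(\log n)^{-\Theta(1)}$ for $\log n\le d\le\sqrt n$. With two hidden layers it is bounded by a fixed power of $d/n$ (Proposition \ref{deep}). The loss thus creates a depth separation on a class that shallow networks represent well.
\item We characterize the regular losses that are dimension-free, in three senses (Theorem \ref{char}). Uniformly in $d$, the exponent has order $\min\{1,\log\rho/\log B\}$, where $B$ is the Barron radius and $\rho$ measures how far the link continues analytically.
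\end{itemize}

\subsection{Organization}
Section \ref{back} fixes definitions and Section \ref{review} discusses earlier work. The results are stated in Section \ref{main} and proved in Section \ref{proofs}.

\section{Background}\label{back}
\subsection{Basic setup}
Let $(X_i,Y_i)_{i\le n}$ be an i.i.d.\ sample from a distribution $P$ on $[-1,1]^d\times\{-1,1\}$. Write $S(x)=E[Y\mid X=x]=2\eta(x)-1$. A score $f$ predicts the label $\sgn f$, with $\sgn 0=1$. Its excess misclassification risk is
\[
\cE(f)=E\big[|S(X)|\,\mathbf 1\{\sgn f(X)\ne\sgn S(X)\}\big].
\]
The letters $c,C$ denote positive constants, which are absolute unless stated otherwise, and $a\lesssim b$ means $a\le Cb$. We write $\Gamma_q^d=(q^{-1}\mathbb Z\cap[-1,1])^d$.

\subsection{Surrogate losses and their links}
Throughout, a \emph{loss} is a convex differentiable function $\phi:\R\to[0,\infty)$ such that $\phi'(0)<0$, $\phi(0)\le1$, and both $\phi$ and $\phi'$ are $1$-Lipschitz. The constants $1$ are only a normalization. For $s\in[-1,1]$ the conditional risk is
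\[
\ell_s(z)=\tfrac{1+s}2\phi(z)+\tfrac{1-s}2\phi(-z).
\]
Note that $|\ell_s'|\le1$, $|\ell'_s-\ell'_t|\le|s-t|$ and $\ell_s'(0)=s\phi'(0)$. The excess $\phi$-risk is $\cE_\phi(f)=E[\ell_{S(X)}(f(X))-\inf\ell_{S(X)}]$. If $sz\le0$, then $\ell_s(z)\ge\ell_s(0)\ge\inf\ell_s+s^2\phi'(0)^2/2$. This gives the familiar calibration inequality \cite{Z04,BJM}
\begin{equation}\label{calib}
\cE(f)^2\le2\phi'(0)^{-2}\,\cE_\phi(f).
\end{equation}

\begin{definition}[Regular loss, link]
Let $\tau\in[1/2,1]$ and $\kappa\in(0,1]$. A loss is $\kappa$-regular on $[-\tau,\tau]$ if for each $|s|\le\tau$ there is a number $g(s)$ such that
\[
\ell_s'(g(s))=0,\qquad|\ell_s'(z)|\ge\kappa\min\{1,|z-g(s)|\}\quad\text{for all }z.
\]
The function $g$ is the link. A loss is regular if it is $\kappa$-regular for some $\kappa$.
\end{definition}
Taking $z=g(t)$ shows that $g$ is $\kappa^{-1}$-Lipschitz. Also $g(0)=0$, so $|g|\le\kappa^{-1}$. Define the Chebyshev coefficients $c_k$ and the Bernstein parameter $\rho\in[1,\infty]$ by
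\[
g(\tau\cos t)=\sum_{k\in\mathbb Z}c_ke^{ikt},\qquad\rho^{-1}=\limsup_{k\to\infty}|c_k|^{1/k}.
\]
Classically, $g\in C^\infty[-\tau,\tau]$ if and only if $c_k$ decays faster than every power of $k$. Moreover, $g$ extends analytically to a neighbourhood of $[-\tau,\tau]$ if and only if $\rho>1$, and to an entire function if and only if $\rho=\infty$ \cite{DL}. We use three examples.
\begin{itemize}
\item The \emph{logistic loss} $\phi(z)=\log(1+e^{-z})$ has $\ell_s'(z)=(1+e^{-z})^{-1}-\frac{1+s}2$ and $g(s)=\log\frac{1+s}{1-s}$. For $\tau<1$ it is regular with $\kappa=(1-\tau^2)/(4e)$. Expanding $\log|1\pm e^{it}/\rho|^2$ gives
\begin{equation}\label{cheb}
\tau=\frac{2\rho}{1+\rho^2},\qquad c_k=\frac{2\rho^{-k}}k\ \text{ for odd }k>0,\qquad c_k=0\ \text{ for even }k.
\end{equation}
In particular $\sqrt{1-\tau}\le\log\rho\lesssim\sqrt{1-\tau}$.
\item \emph{Label smoothing} replaces the logistic loss by $(1-\beta)\phi(z)+\beta\phi(-z)$, where $0<\beta\le1/4$. This loss is regular on $[-1,1]$, with link $g((1-2\beta)s)$.
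\item The \emph{Huber loss} equals $(1-z)^2/6$ for $|1-z|\le3$ and is continued linearly. It is regular on $[-1,1]$, with link $g(s)=s$.
\end{itemize}

\subsection{Neural Network Class}
Let $\sigma(t)=\max\{t,0\}$ and $\bar x=(x,1)$. A \emph{network} is a finite sum $f(x)=\sum_ia_i\sigma(w_i\cdot\bar x)$, given together with its parameters. Its \emph{cost} is $\|f\|=\sum_i|a_i||w_i|$, where $|\cdot|$ is the Euclidean norm. This is the weight decay penalty $\frac12\sum_i(a_i^2+|w_i|^2)$ after each neuron has been rescaled optimally. On the cube, $|f|\le\sqrt{d+1}\,\|f\|$.

The \emph{regularization path} $\Path$ is the set of networks that, for some $\lambda\ge0$, minimize
\begin{equation}\label{objective}
\frac1n\sum_{i=1}^n\phi(Y_if(X_i))+\lambda\|f\|
\end{equation}
over networks of all widths. For $\lambda>0$, compactness and Carath\'eodory's theorem give a minimizer with at most $n+1$ neurons. Hence $\Path$ contains all global minimizers of the weight decay objective at any width larger than $n$.

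\subsection{Barron class}
For $r\in\{1,2\}$ put
\[
\|h\|_{\cB^r}=\inf\Big\{\int(1+|\omega|_1)^r\,|\gamma|(d\omega):\ h(x)=\int e^{i\omega\cdot x}\gamma(d\omega)\text{ on }[-1,1]^d\Big\},
\]
where $\gamma$ ranges over complex measures. The case $r=1$ is the class of \cite{B93}. Convolution of measures shows that both norms are Banach algebra norms. The constant $1$ has norm $1$, and each coordinate function has norm at most $C$. For a finite measure $\mu$ we write $\widehat\mu(\omega)=\int e^{i\omega\cdot x}\mu(dx)$.

\section{Review of existing works}\label{review}
\subsection{Upper bounds}
Dimension-free exponents for shallow networks go back to \cite{B94}; see \cite{Bach,EMW,PN} for norm-regularized estimators. Such bounds apply when the population minimizer of the loss is itself of Barron type. In classification, \cite{CPV} treats Barron decision boundaries with noiseless labels. The paper \cite{KSH} allows noisy labels and obtains $n^{-(1+\alpha)/(3(2+\alpha))}$, up to logarithms, under margin exponent $\alpha$. Its networks are deep, so our lower bounds do not contradict this upper bound.

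\subsection{Lower bounds for particular estimators}
The closest result is that of Parkinson, Ongie, Willett, Shamir and Srebro \cite{POWSS}. They prove an exponential sample complexity bound for squared error along the whole path of shallow weight decay, and we borrow their oracle formulation. Their target is one that shallow networks of moderate norm cannot approximate, as in \cite{ES,Dan}. In our examples, networks of bounded cost approximate the regression function arbitrarily well and classify optimally.

Convex surrogates are known to fail for misspecified linear classes \cite{LS,BLSS}, where some points pull the solution to the wrong side of others. We use a similar effect. Our class, however, can interpolate any sample, so the required rigidity has to come from the penalty. For deep networks, \cite{ZSZ} discusses possible suboptimality of the logistic loss by comparing upper bounds.

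\subsection{Functions that operate on Fourier algebras}
The Wiener--L\'evy theorem says that analytic functions operate on absolutely convergent Fourier series. Katznelson, and Helson, Kahane, Katznelson and Rudin \cite{HKKR}, proved the converse. Lemma \ref{witness} is a finite, quantitative version of their method, combined with Lindsey's bound for the inner product matrix. Theorem \ref{char} can be read as a statistical counterpart of their theorem.

\section{Main Results}\label{main}
\begin{assumption}[Distributions]\label{dist}
Let $B\ge1$, $\tau\in[1/2,1]$ and $\alpha\in[0,\infty)$. The class $\Sigma_d(B,\tau,\alpha)$ consists of all $P$ for which a version of $S$ satisfies
\begin{itemize}
\item $\|S\|_{\cB^1}\le B$ and $|S|\le\tau$ on $[-1,1]^d$;
\item the margin condition $P(|S(X)|\le t)\le(2t)^\alpha$ for all $t>0$.
\end{itemize}
\end{assumption}
The value $\tau=1$ puts no restriction on the range of $\eta$. A value $\tau<1$ keeps $\eta$ away from $0$ and $1$, as in \cite{KSH}. We study
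\[
\cR_{n,d}=\sup_{P\in\Sigma_d(B,\tau,\alpha)}E\Big[\inf_{f\in\Path}\cE(f)\Big].
\]
Because the infimum is inside the expectation, a lower bound on $\cR_{n,d}$ applies to every way of tuning $\lambda$. All our upper bounds on $\cR_{n,d}$ use the single choice $\lambda=(d/n)^{1/4}$.

\subsection{A converse to the calibration inequality}
The measure $\mu$ in the next statement certifies that $g\circ s$ is far from all networks of moderate cost.

\begin{theorem}\label{transfer}
For every loss there is a constant $Q_0$ with the following property. Let the loss be $\kappa$-regular on $[-\tau,\tau]$, let $q\ge2$ be an integer, let $J\ge2$ be a power of two, and put $d=D+2J+2$. Assume that
\[
Q\ge\max\{Q_0,\ dq,\ \log n,\ \kappa^{-1},\ n^{1/J}\},\qquad Q^{800(1+\alpha)}\le n\le q^D.
\]
Let $s:[-1,1]^D\to[-\tau,\tau]$, and let $\mu$ be a signed measure on $\Gamma_q^D$ of total variation at most one. Assume that
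\[
\int g(s)\,d\mu\ge\frac1Q,\qquad\sup_\omega|\widehat\mu(\omega)|\le\frac1n,\qquad\min_{\Gamma_q^D}|s|\ge\frac1Q.
\]
Then there is a finitely supported distribution in dimension $d$ that satisfies the margin condition, $|S|\le\tau$ and $\|S\|_{\cB^2}\le C(1+\|s\|_{\cB^2})$, and for which, with probability at least $1-1/n$,
\[
\cE(f)\ge Q^{-800(1+\alpha)}\qquad\text{for every }f\in\Path.
\]
\end{theorem}

The idea is as follows. On $m$ points sampled from $|\mu|$, fitting $g(s)$ costs about $\sqrt m$. We include such blocks of points at all scales $m$, so that the minimizer can just afford one of them. Beside each block we place a much lighter copy on which $S$ is small and positive. Neurons are not local, so the oscillation fitted on the heavy block reappears on the light one. The light block is not worth the cost of cancelling it, and there it changes the sign. Two further blocks deal with very large and very small $\lambda$.

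\subsection{Functions of a Barron function}
The first lemma collects standard relations between networks and Fourier expansions.

\begin{lemma}\label{fourier}
\begin{itemize}
\item[(a)] A real function $h$ is a uniform limit on the cube of networks of cost at most $C\|h\|_{\cB^2}$. For $\Lambda\ge1$ there is a network with $\|f\|\lesssim\Lambda\|h\|_{\cB^1}$ and $\|f-h\|_\infty\lesssim\|h\|_{\cB^1}/\Lambda$.
\item[(b)] Every real function $h$ on $\Gamma_q^d$ is the restriction of a network of cost at most $C(dq)^2(\sum_xh(x)^2)^{1/2}$.
\item[(c)] A signed measure $\mu$ on the cube satisfies $|\int\sigma(w\cdot\bar x)\,d\mu|\lesssim|w|_1\sup|\widehat\mu|$.
\end{itemize}
\end{lemma}

Each nonzero Chebyshev coefficient of the link produces a certificate.

\begin{lemma}\label{witness}
Let the loss be $\kappa$-regular on $[-\tau,\tau]$. Let $k,N\ge1$ and $q\ge2$ be integers with $c_k\ne0$. There are a function $s:[-1,1]^{2N}\to[-\tau,\tau]$ and a signed measure $\mu$ on $\Gamma_q^{2N}$, of total variation at most one, such that
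\[
\|s\|_{\cB^2}\le e^{C_1qN/k},\quad\int g(s)\,d\mu\ge\frac{|c_k|}2,\quad\sup|\widehat\mu|\le q^{-N/2},\quad\min_{\Gamma_q^{2N}}|s|\ge\frac{\kappa|c_k|}{4kq}.
\]
Here $C_1$ is an absolute constant.
\end{lemma}

In the other direction, approximability of the optimal score gives a risk bound.

\begin{lemma}\label{oracle}
Let $d\le n$, and let $\widehat f$ minimize \eqref{objective} with $\lambda=(d/n)^{1/4}$. For every $P$ and every real function $h$,
\[
\big(E\,\cE(\widehat f)\big)^2\lesssim\phi'(0)^{-2}\Big[\cE_\phi(h)+(1+\|h\|_{\cB^1})(d/n)^{1/8}\Big].
\]
\end{lemma}
For the Huber loss we may take $h=S$. This gives $\cR_{n,d}\lesssim\sqrt B\,(d/n)^{1/16}$ for $\tau=1$.

\subsection{Classification error bounds for the logistic loss}
From now on, $B_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{logistic}
Let $\phi$ be the logistic loss, $\tau=1$ and $B\ge B_0$. For $n\ge n_0(B,\alpha)$ and $C(1+\alpha)\le d\le\sqrt n$,
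\[
\big(n^{1/d}\log n\big)^{-C(1+\alpha)}\le\cR_{n,d}\le\big(n^{1/d}\log n\big)^{-c}.
\]
The lower bound also holds for $d>\sqrt n$. It is witnessed by a distribution with $\|S\|_{\cB^2}\le B_0$ for which some network of cost at most $C$ has zero excess risk.
\end{theorem}

One more layer removes the curse. Consider the networks $f(x)=a\cdot\sigma(W_2\sigma(W_1\bar x))$ of arbitrary widths, and replace $\|f\|$ in \eqref{objective} by $\frac12(|a|^2+\|W_1\|_F^2+\|W_2\|_F^2)$.

\begin{proposition}\label{deep}
Let $\phi$ be the logistic loss, $d\le n$ and $\lambda=(d/n)^{1/5}$. Let $\widehat f$ have two hidden layers and objective value within $\lambda$ of the infimum. Then $E\,\cE(\widehat f)\lesssim\sqrt B\,(d/n)^{1/40}$ for every $P\in\Sigma_d(B,1,\alpha)$.
\end{proposition}

\subsection{Characterization of the dimension-free losses}
The term ``dimension-free'' may refer to the exponent alone, or to the constant as well. Accordingly, define
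\begin{align*}
\theta_d&=\sup\{\theta\in[0,1]:\ \cR_{n,d}=O(n^{-\theta})\text{ as }n\to\infty\},\\
\theta_\infty&=\sup\{\theta\in[0,1]:\ \text{for some }A,\ \cR_{n,d}\le Ad^An^{-\theta}\text{ for all }n,d\}.
\end{align*}
Thus $\theta_\infty>0$ says that the sample size needed for excess risk $\varepsilon$ is polynomial in $d$ and $1/\varepsilon$.

\begin{theorem}\label{char}
Let the loss be regular on $[-\tau,\tau]$ and let $B\ge B_0$.
\begin{itemize}
\item[(a)] If $g\in C^\infty[-\tau,\tau]$, then $\theta_d\ge1/16$ for every $d$. Otherwise $\theta_d=\Theta(1/d)$ as $d\to\infty$.
\item[(b)] With absolute constants $c$ and $C$,
\[
c\min\Big\{1,\frac{\log\rho}{\log B}\Big\}\le\theta_\infty\le C(1+\alpha)\frac{\log\rho}{\log B}.
\]
In particular, $\theta_\infty>0$ if and only if $g$ is analytic on $[-\tau,\tau]$, and $\inf_{B\ge B_0}\theta_\infty>0$ if and only if $g$ extends to an entire function.
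\end{itemize}
\end{theorem}

By \eqref{cheb}, the logistic loss with $\tau<1$ has $\theta_\infty\asymp\sqrt{1-\tau}/\log B$, with constants depending only on $\alpha$. So even when $\eta$ is bounded away from $0$ and $1$, the exponent that holds uniformly in $d$ tends to zero as the Barron radius grows. Label smoothing gives $\theta_\infty\asymp\sqrt\beta/\log B$ on the full class $\tau=1$, where the unsmoothed loss has $\theta_\infty=0$.

\section{Proofs}\label{proofs}
We use two standard bounds from empirical process theory.
\begin{itemize}
\item[(T1)] Let $|\psi|\le1$ be a fixed function on $\R^D$, and let $\nu_m$ be the empirical measure of $m$ independent draws from $\nu$. Then $E\sup_A|\int_A\psi\,d(\nu_m-\nu)|\lesssim\sqrt{D/m}$, where $A$ ranges over half-spaces \cite{VW}.
\item[(T2)] Consider ReLU networks with one or two hidden layers and inputs $\bar x$ of norm at most $\sqrt{d+1}$. Those for which the product of the Frobenius norms of the layers is at most $K$ have Rademacher complexity at most $CK\sqrt{d/n}$ \cite{NTS}. By symmetrization and contraction, the same bound holds for the expected uniform deviation of their empirical $\phi$-risk.
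\end{itemize}

\subsection{Proof of Theorem \ref{transfer}}
Put $\epsilon=Q^{-50}$ and $p=\epsilon^{1+\alpha}$. Then $n\ge p^{-16}$, and we must show $\cE(f)\ge p^{16}$. We take $Q_0$ large enough to absorb absolute constants and constant multiples of $1/|\phi'(0)|$. Note that $|g|\le Q$, and that $|f|\le Q\|f\|$ on the cube.

\paragraph{The distribution.}
Let
\[
m_*=\lfloor np^3Q^{-30}\rfloor,\qquad m_j=\min\{m_*,\lceil Q\rceil^{j+4}\}\quad(1\le j\le J).
\]
Then $m_1=\lceil Q\rceil^5$, $m_{j+1}\le2Qm_j$ and $m_J=m_*$.

Write $\mu=\psi\nu$, where $\nu$ is a probability measure on $\Gamma_q^D$ and $|\psi|\le1$. Let $\nu_j$ be the empirical measure of $m_j$ draws from $\nu$, and put $\mu_j=\psi\nu_j$. The variance of $\int g(s)\,d\mu_j$ is at most $Q^{-3}$. By Chebyshev's inequality, (T1) and Markov's inequality, we can fix realizations with
\begin{equation}\label{sub}
\int g(s)\,d\mu_j\ge\frac1{2Q},\qquad\sup_{A\text{ half-space}}|(\mu_j-\mu)(A)|\lesssim\sqrt{d/m_j}.
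\end{equation}
Put $\bar\nu=J^{-1}\sum_{j=1}^J\nu_j$. Let $\nu_0$ be uniform on $m_0=\lfloor np/Q^2\rfloor$ distinct points of $\Gamma_q^D$.

Let $e_1,\dots,e_J\in\{-1,1\}^J$ be the rows of the Sylvester--Hadamard matrix. They are orthogonal and all have first entry $1$. Write points of the cube as $(x,u,v,y,y')\in\R^{D+J+J+1+1}$. The law of $X$ is the following mixture of blocks, where $1\le j\le J$.
\begin{center}
\begin{tabular}{l|c|c|c|c}
block & $(u,v,y,y')$ & law of $x$ & mass & $S$\\ \hline
reference $R$ & $(0,0,0,0)$ & $\bar\nu$ & the remainder & $\tau$\\
hard $H_j$ & $(e_j,0,0,0)$ & $\nu_j$ & $p$ & $s(x)$\\
faint $F_j$ & $(e_j,e_j,0,0)$ & $\nu_j$ & $p^3$ & $\epsilon$\\
noise $F_0$ & $(0,0,1,0)$ & $\nu_0$ & $p$ & $\epsilon$\\
mirror $M$ & $(0,0,0,1)$ & $\bar\nu$ & $p^{10}$ & $-\tau$
\end{tabular}
\end{center}
The last column is realized by
\[
S=(1-y'^2)\Big\{\epsilon+(1-v_1^2)(1-y^2)\big[(1-u_1^2)\tau+u_1^2s(x)-\epsilon\big]\Big\}-y'^2\tau .
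\]
This is a convex combination of $\pm\tau$, $\epsilon$ and $s(x)$, so $|S|\le\tau$. It involves only four of the added coordinates, so $\|S\|_{\cB^2}\lesssim1+\|s\|_{\cB^2}$. The mass outside $R$ is at most $Qp/2\le\epsilon^\alpha$, and $|S(X)|\ge\epsilon$ almost surely. Since $\tau\ge1/2$, the margin condition follows.

\paragraph{The sample.}
For an atom $\xi$, let $\widehat p_\xi$ be the fraction of the sample at $\xi$. Let $\widehat s_\xi$ be the average label there, or zero if there is none. For a block $b$, let $\nu_b$ be its law of $x$. Let $\widehat\nu_b$ be the empirical measure restricted to $b$ and divided by the true mass of $b$, viewed as a measure in $x$. With probability at least $1-1/n$, the following hold.
\begin{itemize}
\item[(E1)] $\nu_b/2\le\widehat\nu_b\le2\nu_b$ for $b\ne M$, and $M$ has empirical mass at most $2p^{10}$.
\item[(E2)] $|\widehat s-S|\le Q^{-14}$ on $R$, $H_j$ and $F_j$ for $j\ge1$, and $|\widehat s|\le1/2$ on $F_0$.
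\item[(E3)] $|\int\widehat s\,d\widehat\nu_b|\le4\epsilon$ for $b=F_0,\dots,F_J$.
\item[(E4)] $\widehat s\ne0$ at $m_0/3$ or more of the atoms of $F_0$.
\end{itemize}
Indeed, there are at most $n$ atoms. The expected count is at least $Q^{30}$ at each atom of $R$, $H_j$ and $F_j$ for $j\ge1$, and it lies in $[Q^2,2Q^2]$ at each atom of $F_0$. Every block has expected count at least $p^{-6}$. Chernoff's bound gives (E1). Conditionally on the counts, Hoeffding's inequality gives (E2)--(E4). For (E4), note that ties at different atoms are independent and each has probability at most $1/2$. The total failure probability is at most $Cne^{-cQ^2}\le1/n$. The rest of the argument is deterministic.

\paragraph{Optimality conditions.}
Let $f$ minimize \eqref{objective} for some $\lambda\ge0$, and normalize its neurons so that $|w_i|=1$. Comparison with the zero network gives $\lambda\|f\|\le1$. The empirical risk equals $\sum_\xi\widehat p_\xi\ell_{\widehat s_\xi}(f(\xi))$. Define the residual $r_\xi=\ell'_{\widehat s_\xi}(f(\xi))\in[-1,1]$. Write $f_b$ and $r_b$ for $f$ and $r$ on block $b$, as functions of $x$.

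Differentiating the objective along $(1-t)f+th$ and along $f\pm th$ gives, for every network $h$,
\begin{align}
\sum_\xi\widehat p_\xi r_\xi\big(f(\xi)-h(\xi)\big)&\le\lambda(\|h\|-\|f\|),\label{v1}\\
\Big|\sum_\xi\widehat p_\xi r_\xi h(\xi)\Big|&\le\lambda\|h\|.\label{v2}
\end{align}
For a set $A$ of atoms, apply \eqref{v2} to the interpolant of $\mathbf 1_A\sgn r$ from Lemma \ref{fourier}(b). This gives
\begin{equation}\label{v3}
\sum_{\xi\in A}\widehat p_\xi|r_\xi|\le Q^3\lambda\sqrt{|A|}.
\end{equation}

We need three facts about the loss. First, convexity and nonnegativity give
\begin{equation}\label{p1}
\ell'_{\widehat s}(z)(z'-z)\le\ell_{\widehat s}(z')\le1+|z'|.
\end{equation}

Second, let $|\widehat s-S|\le Q^{-14}$ and $Q^{-12}\le\delta\le1$, and put $t=z-g(S)$. By regularity, $\ell'_{\widehat s}(z)t$ is at least $\delta|t|/(2Q)$ if $|t|\ge\delta$, and at least $-Q^{-14}\delta$ otherwise. In both cases $|t|\le2\delta+2Q\delta^{-1}\ell'_{\widehat s}(z)t$. Integrating, we obtain for $b=R,H_j,F_j$ with $j\ge1$ that
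\begin{equation}\label{p2}
\int r_b\,(f_b-g(S))\,d\widehat\nu_b\lesssim\frac{\delta^2}Q\quad\Longrightarrow\quad\int|f_b-g(S)|\,d\nu_b\lesssim\delta.
\end{equation}

Third, we have
\[
\ell'_{\widehat s}(z)-\widehat s\phi'(0)=\tfrac{1+\widehat s}2\big(\phi'(z)-\phi'(0)\big)+\tfrac{1-\widehat s}2\big(\phi'(0)-\phi'(-z)\big),
\]
and both brackets have the weak sign of $z$. So for $|\widehat s|\le1/2$,
\begin{equation}\label{p3}
\sgn(z)\big(\ell'_{\widehat s}(z)-\widehat s\phi'(0)\big)\ge\tfrac12|\ell_0'(z)|\ge\frac{\min\{1,|z|\}}{2Q}.
\end{equation}

\paragraph{Step 1: the reference block.}
Suppose $\lambda\le Q^{-30}$. Apply \eqref{v1} to the constant network $g(\tau)$, which has cost at most $Q$, and use \eqref{p1} outside $R$. We get
\[
\int r_R(f_R-g(\tau))\,d\widehat\nu_R\lesssim\lambda Q+Q^2p\le Q^{-25}.
\]
By \eqref{p2} and the inequality $\nu_j\le J\bar\nu$,
\begin{equation}\label{refblock}
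\int|f_R-g(\tau)|\,d\nu_j\lesssim Q^{-11}\qquad(1\le j\le J).
\end{equation}

\paragraph{Step 2: the case $\lambda\ge p^4$.}
If $\|f\|=0$, then all of $M$ is misclassified and we are done. Otherwise we claim that
\[
\int(f_R)_+\,d\bar\nu\ge\lambda\|f\|/Q.
\]
Suppose first that $\lambda\le Q^{-30}$. Since $\ell'_\tau$ is $1$-Lipschitz, $g(\tau)\ge|\phi'(0)|/2$. The claim then follows from \eqref{refblock} and $\lambda\|f\|\le1$. Suppose next that $\lambda>Q^{-30}$. Then \eqref{v1} with $h=0$ and the monotonicity of $\ell'_{\widehat s}$ give
\[
\lambda\|f\|\le|\phi'(0)|\sum_\xi\widehat p_\xi\widehat s_\xi f(\xi)\le2\int(f_R)_+\,d\bar\nu+Q^2p\|f\|,
\]
where we used $0<\widehat s\le1$ on $R$. As $Q^2p\le\lambda/2$, the claim follows again. Since $f_R\le Q\|f\|$, the set $A=\{x:f_R(x)>p^5\|f\|\}$ therefore has $\bar\nu(A)\ge p^5$.

Let $\beta_i$ be the $y'$-component of $w_i$, and put $V=\sum_i|a_i\beta_i|$. Obtain $h$ from $f$ by setting these components to zero. By the Cauchy--Schwarz inequality,
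\[
\|f\|-\|h\|\ge\tfrac12\sum_i|a_i|\beta_i^2\ge\frac{V^2}{2\|f\|}.
\]
We have $h=f$ on every block except $M$. On $M$ we have $h=f_R$ and $|f-h|\le V$. So \eqref{v1} gives $\lambda V^2/(2\|f\|)\le2p^{10}V$, whence $V\le4p^6\|f\|$. Thus $f_M>0$ on $A$, and $\cE(f)\ge\tau p^{15}\ge p^{16}$.

\medskip
From now on, assume that $\lambda<p^4$ and $\cE(f)<p^{16}$. We derive a contradiction.

\paragraph{Step 3: few errors force flatness.}
Let $b=F_j$ with $0\le j\le J$. The bound on $\cE(f)$ gives $\nu_b(f_b<0)\le p^{13}/\epsilon\le\epsilon$. On the support of $X$, the indicator of $b$ is the neuron $\sigma(e_j\cdot v/J)$ if $j\ge1$, and $\sigma(y)$ if $j=0$. These have cost at most one, so \eqref{v2} gives $|\int r_b\,d\widehat\nu_b|\le\lambda/p^3\le\epsilon$.

By (E3), the function $r_b-\widehat s\phi'(0)$ thus has integral at most $5\epsilon$. It is nonnegative where $f_b\ge0$, by \eqref{p3}, and it is at least $-2$ elsewhere. Hence
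\begin{equation}\label{flat}
\int|r_b-\widehat s\phi'(0)|\,d\widehat\nu_b\lesssim\epsilon\qquad(b=F_0,\dots,F_J).
\end{equation}

\paragraph{Step 4: the noise block controls $\lambda$ and $\|f\|$.}
Each atom of $F_0$ carries at most $4Q^2$ observations. So (E4) gives $\int|\widehat s|\,d\widehat\nu_{F_0}\ge1/(24Q^2)$, and \eqref{flat} gives $\int|r_{F_0}|\,d\widehat\nu_{F_0}\ge Q^{-3}$. By \eqref{v3}, $pQ^{-3}\le Q^3\lambda\sqrt{m_0}$. Therefore
\begin{equation}\label{lam}
\lambda^2n\ge pQ^{-10}.
\end{equation}

The blocks $R$, $H_j$ and $F_j$ with $j\ge1$ contain at most $3Jm_*$ atoms in total. At each of them, by (E2) and regularity, $\ell_{\widehat s}$ has a minimizer within distance $1$ of $g(S)$. Let $h$ take these values there and vanish on the rest of $\Gamma_q^d$. By Lemma \ref{fourier}(b), we may assume $\|h\|\le2Q^4\sqrt{3Jm_*}\le\sqrt{np^3}$.

Only $F_0$ and $M$ can make the empirical risk of $h$ exceed that of $f$. Moreover $\ell_{\widehat s}(0)-\ell_{\widehat s}(z)\le\min\{1,|z|\}$. Comparing objective values and using \eqref{p3} and \eqref{flat},
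\[
\lambda\|f\|\le\lambda\sqrt{np^3}+p\int\min\{1,|f_{F_0}|\}\,d\widehat\nu_{F_0}+2p^{10}\le\lambda\sqrt{np^3}+CQp\epsilon.
\]
Dividing by $\lambda^2n$ and using \eqref{lam} gives
\begin{equation}\label{cost}
\frac{\|f\|}{\lambda n}\le Q^5p+CQ^{11}\epsilon\le Q^{-34}.
\end{equation}

\paragraph{Step 5: choice of a scale.}
There is an index $j\ge1$ with
\begin{equation}\label{scale}
\lambda^2m_j\le Q^5p^3,\qquad m_j\ge Q^3p^3\|f\|/\lambda.
\end{equation}
Indeed, if $\lambda^2m_J<Q^3p^3$, take $j=J$ and use \eqref{cost}. Otherwise take the least $j$ with $\lambda^2m_j\ge Q^3p^3$. Then $j>1$ because $\lambda<p^4$, and \eqref{scale} follows from $m_j\le2Qm_{j-1}$ and $\|f\|\le1/\lambda$. Write $H=H_j$ and $F=F_j$.

\paragraph{Step 6: the hard block is fitted.}
By \eqref{v3} and \eqref{scale},
\[
\int|r_H|\,d\widehat\nu_H\le Q^3\lambda\sqrt{m_j}/p\le Q^{-12}.
\]
Obtain $h$ by projecting every $w_i$ onto the orthogonal complement of two vectors: $e_j$ placed in the $u$-coordinates, and $e_j$ placed in the $v$-coordinates. Then $\|h\|\le\|f\|$, and $h=f_R$ on both $H$ and $F$. By orthogonality of the Hadamard rows, $h=f$ on all other blocks. So \eqref{v1}, \eqref{p1} and \eqref{refblock} give
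\[
\int r_H(f_H-f_R)\,d\widehat\nu_H\le p^2\int r_F(f_R-f_F)\,d\widehat\nu_F\lesssim p^2Q.
\]
Consequently
\[
\int r_H(f_H-g(s))\,d\widehat\nu_H\le Cp^2Q+\int|f_R-g(\tau)|\,d\widehat\nu_H+2Q\int|r_H|\,d\widehat\nu_H\lesssim Q^{-11}.
\]
By \eqref{p2},
\begin{equation}\label{hard}
\int|f_H-g(s)|\,d\nu_j\lesssim Q^{-5}.
\end{equation}

\paragraph{Step 7: the faint block uses little weight.}
Now let $\beta_i$ be the component of $w_i$ along the unit vector $e_j/\sqrt J$ in the $v$-coordinates, and obtain $h$ by removing only this component. Then $h=f_H$ on $F$, and $h=f$ on all other blocks. By \eqref{v1},
\begin{equation}\label{faint}
p^3\int r_F(f_F-f_H)\,d\widehat\nu_F+\frac\lambda2\sum_i|a_i|\beta_i^2\le0.
\end{equation}
By \eqref{flat} and (E2), $\int|r_F|\,d\widehat\nu_F\lesssim Q^{-14}$. Together with \eqref{hard} and $|g|\le Q$, this gives
\[
\Big|\int r_F(f_H-g(\epsilon))\,d\widehat\nu_F\Big|\lesssim Q^{-5}.
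\]
So \eqref{faint} implies $\int r_F(f_F-g(\epsilon))\,d\widehat\nu_F\lesssim Q^{-5}$. By \eqref{p2} and $|g(\epsilon)|\le Q\epsilon$,
\begin{equation}\label{small}
\int|f_F|\,d\nu_j\lesssim Q^{-2}.
\end{equation}
Inserting the last two displays into \eqref{faint} gives $\lambda\sum_i|a_i|\beta_i^2\lesssim p^3Q^{-2}$. By the Cauchy--Schwarz inequality and \eqref{scale},
\begin{equation}\label{weights}
\Big(\sum_i|a_i\beta_i|\Big)^2\lesssim Q^{-2}p^3\|f\|/\lambda\le Q^{-5}m_j.
\end{equation}

\paragraph{Step 8: the contradiction.}
By \eqref{sub}, \eqref{hard} and \eqref{small},
\[
\int(f_H-f_F)\,d\mu_j\ge\frac1{2Q}-CQ^{-2}.
\]
On the other hand, write $f_H(x)=\sum_ia_i\sigma(L_i(x))$ with $L_i$ affine. Then
\[
f_F(x)-f_H(x)=\sum_ia_i\int_0^{\sqrt J\beta_i}\mathbf 1\{L_i(x)+t>0\}\,dt.
\]
The half-space bound in \eqref{sub}, together with \eqref{weights}, gives
\[
\Big|\int(f_H-f_F)\,d(\mu_j-\mu)\Big|\lesssim\sqrt{Jd/m_j}\,\sum_i|a_i\beta_i|\lesssim Q^{-3/2}.
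\]
Finally, Lemma \ref{fourier}(c) and \eqref{cost} give $|\int(f_H-f_F)\,d\mu|\lesssim Q\|f\|/n\le Q^{-33}$. These three estimates are incompatible for $Q\ge Q_0$. \qed

\subsection{Proof of Lemma \ref{fourier}}
For $\omega\ne0$ put $t=\omega\cdot x/|\omega|_1\in[-1,1]$. Consider any piecewise linear interpolant of $t\mapsto\cos(|\omega|_1t+b)$ on $[-1,1]$. Its initial slope is at most $|\omega|_1$ in absolute value, and its changes of slope have total size at most $2|\omega|_1^2$. It is therefore a network of cost at most $C(1+|\omega|_1)^2$. Constants are networks too.

For (a), approximate the representing measure by finitely supported ones, take real parts, and use fine interpolation nodes. For the second assertion, first discard the frequencies with $1+|\omega|_1>\Lambda$.

For (b), expand $h$ in the characters of $(\mathbb Z/(2q+1))^d$. The frequencies satisfy $|\omega|_1\le\pi qd$. By Parseval and Cauchy--Schwarz, the coefficients have $\ell^1$ norm at most $(\sum_xh(x)^2)^{1/2}$. For each frequency, include among the nodes all values that $t$ takes on the grid.

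For (c), extend $\sigma|_{[-1,1]}$ to a continuous, periodic, piecewise linear function. Its Fourier series converges absolutely. Substitute $t=w\cdot\bar x/|w|_1$ and integrate term by term. \qed

\subsection{Proof of Lemma \ref{witness}}
For $x,x'\in[-1,1]^N$ put
\[
\vartheta(x,x')=\frac{2\pi q}k\,x\cdot x',\qquad s_t=\tau\cos(\vartheta+t).
\]
The algebra property gives $\|\vartheta\|_{\cB^2}\le C_1qN/k$, and hence $\|s_t\|_{\cB^2}\le e^{C_1qN/k}$.

Let $\nu$ be uniform on the points $(a/q,b/q)$ with $a,b\in\{0,\dots,q-1\}^N$, and let $\mu_0=e^{-ik\vartheta}\nu$. At these points $k\vartheta=2\pi a\cdot b/q$. The matrix $(e^{-2\pi ia\cdot b/q})_{a,b}$ has operator norm $q^{N/2}$. Each value of $\widehat\mu_0$ is $q^{-2N}$ times the associated bilinear form, evaluated at two vectors of length $q^{N/2}$. Hence $|\widehat\mu_0|\le q^{-N/2}$.

The function $G(t)=\int g(s_t)\,d\mu_0$ satisfies $|G|\le\kappa^{-1}$ and
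\[
\frac1{2\pi}\int_0^{2\pi}G(t)e^{-ikt}\,dt=\int c_ke^{ik\vartheta}\,d\mu_0=c_k.
\]
On $\Gamma_q^{2N}$ the phase $\vartheta$ takes at most $kq$ values modulo $2\pi$. Put $\delta=\kappa|c_k|/(2kq)$. The set of $t$ for which $|\cos(\vartheta+t)|<\delta$ somewhere on the grid has normalized measure at most $kq\delta$. It therefore contributes at most $|c_k|/2$ to the integral. So some $t$ outside this set has $|G(t)|\ge|c_k|/2$. Take $s=s_t$ and $\mu=\operatorname{Re}(\zeta\mu_0)$, where $|\zeta|=1$ and $\zeta G(t)>0$. \qed

\subsection{Proof of Lemma \ref{oracle}}
We have $\|\widehat f\|\le1/\lambda$ and $\lambda^{-1}\sqrt{d/n}=\lambda$. By (T2), every fixed network $f$ satisfies
\[
E\,\cE_\phi(\widehat f)\le\cE_\phi(f)+\lambda\|f\|+C\lambda.
\]
Choose $f$ by Lemma \ref{fourier}(a) with $\Lambda=\lambda^{-1/2}$. Then use the Lipschitz property of $\phi$, inequality \eqref{calib} and Jensen's inequality. \qed

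\subsection{Proof of Theorem \ref{logistic}}
\paragraph{Lower bound.}
Suppose $X$ is supported in a coordinate subspace. Deleting the other weights of a minimizer gives a minimizer of the lower-dimensional problem, with the same excess risk. So it suffices to find an example in some dimension at most $d$.

Let $N=J$ be the largest power of two not exceeding $\min\{d/6,\log n\}$. Then $4N+2\le d$. Put
\[
q=\lceil n^{2/N}\rceil,\qquad k=2qN+1,\qquad\rho=1+\frac1k,\qquad\tau'=\frac{2\rho}{1+\rho^2}.
\]
We have $\log n\le k\lesssim n^{24/d}\log n$ and $q^{-N/2}\le1/n$. On $[-\tau',\tau']$ the logistic loss is regular with $\kappa\ge ck^{-2}$, and $c_k\ge2/(ek)$ by \eqref{cheb}. Lemma \ref{witness} gives $s$ and $\mu$ with $\|s\|_{\cB^2}\le e^{C_1}$, $\int g(s)\,d\mu\ge1/(ek)$, and $|s|\ge ck^{-5}$ on the grid.

Take $Q=k^6$. For large $n$ we have $Q\le(n^{1/d}\log n)^{144}$. Hence $Q^{800(1+\alpha)}\le n$ when $d\ge C(1+\alpha)$ and $n\ge n_0$. All hypotheses of Theorem \ref{transfer} hold, with $\tau'$ in place of $\tau$ and in dimension $4N+2$. The lower bound follows. In this example $|S|$ is bounded away from zero on the support, so Lemma \ref{fourier}(a) provides a Bayes-optimal network of bounded cost.

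\paragraph{Upper bound.}
We use two approximations, both of which will be needed again. First, the recursion $T_{k+1}(t)=2tT_k(t)-T_{k-1}(t)$ for Chebyshev polynomials gives
\begin{equation}\label{poly}
\|T_k(S/\tau)\|_{\cB^1}\le(6B)^k.
\end{equation}
Second, let $h$ be bounded by $L\ge1$ and $L$-Lipschitz for the maximum norm, and let $\delta\le1/2$. Extend $h$ periodically by reflection. Convolve it with the product Fej\'er kernel of order $\Lambda=\lceil(Ld/\delta)^2\rceil$. The error is at most $CLd\Lambda^{-1/2}$, and there are at most $(2\Lambda+1)^d$ frequencies. So the result $\widetilde h$ satisfies
\begin{equation}\label{fejer}
\|h-\widetilde h\|_\infty\lesssim\delta,\qquad\|\widetilde h\|_{\cB^1}\le(Ld/\delta)^{C_2d},
\end{equation}
with an absolute constant $C_2\ge1$.

For the logistic loss, let $h_\delta=g((1-\delta)S)$. The class probabilities that it predicts are at least $1-\delta$ times the true ones. Hence
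\begin{equation}\label{shrink}
\cE_\phi(h_\delta)\le-\log(1-\delta)\le2\delta.
\end{equation}
Recall also that $(d/n)^{1/8}\le n^{-1/16}$.

Take first $\delta=(\log n)^{-1/2}$, and truncate the Chebyshev series of $t\mapsto g((1-\delta)t)$ at degree $\lceil1/\delta\rceil$. By \eqref{cheb}, the error is at most $C\delta^{-1/2}e^{-1/\sqrt\delta}\lesssim\delta$. By \eqref{poly}, the resulting polynomial in $S$ has Barron norm $n^{o(1)}$. Lemma \ref{oracle} gives $\cR_{n,d}^2\lesssim(\log n)^{-1/2}$.

Take next $\delta=n^{-1/(96C_2d)}$, and suppose that $\delta\le(\log n)^{-2}$. Then $d\le\log n$ and $2Bd\le1/\delta$ for $n\ge n_0$. Apply \eqref{fejer} to $h_\delta$ with $L=2B/\delta$. The Barron norm is at most $\delta^{-3C_2d}=n^{1/32}$, so Lemma \ref{oracle} gives $\cR_{n,d}^2\lesssim\delta$.

Whether or not $\delta\le(\log n)^{-2}$, we conclude that $\cR_{n,d}^2\lesssim\min\{\delta^{1/4},(\log n)^{-1/2}\}$. Bounding the minimum by the geometric mean completes the proof. \qed

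\subsection{Proof of Proposition \ref{deep}}
The penalty of $\widehat f$ is at most $2/\lambda$, so the product of the norms of its three layers is at most $C\lambda^{-3/2}$. By (T2), the expected uniform deviation over such networks is at most $C\lambda$.

Put $\delta=\lambda^{1/4}/2$. Lemma \ref{fourier}(a) gives a shallow network $f_1$ with $\|f_1-S\|_\infty\lesssim B\delta^2$ and $\|f_1\|\lesssim B\delta^{-2}$. Approximate $g((1-\delta)t)$ on $[-1,1]$ within $\delta$ by a piecewise linear interpolant $G$, continued by constants. Then $G$ is $2/\delta$-Lipschitz, and
\[
G(t)=b_0+\sum_{l\ge1}b_l\sigma(t-t_l),\qquad|t_l|\le1,\qquad\sum_{l\ge0}|b_l|\lesssim1/\delta.
\]
Balance the neurons of $f_1$, add a constant neuron to each hidden layer, and split each $b_l$ into two factors of size $\sqrt{|b_l|}$. This represents $G\circ f_1$ with two hidden layers and penalty at most $CB\delta^{-3}$. By \eqref{shrink}, $\cE_\phi(G\circ f_1)\lesssim B\delta$. Hence
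\[
E\,\cE_\phi(\widehat f)\lesssim B\delta+\lambda B\delta^{-3}+\lambda\lesssim B\lambda^{1/4}.
\]
Now apply \eqref{calib}. \qed

\subsection{Proof of Theorem \ref{char}}
\paragraph{Part (a), smooth links.}
Extend $g$ to a smooth $2\pi$-periodic function. Its Fourier coefficients decay faster than every power. So it suffices to bound $\|e^{ilS}\|_{\cB^1}$, for integers $l\ne0$, by a polynomial in $|l|$ that depends only on $d$ and $B$. Then $\|g(S)\|_{\cB^1}$ is bounded over the class, and Lemma \ref{oracle} with $h=g(S)$ gives $\theta_d\ge1/16$.

Represent $S$ by a Hermitian-symmetric measure of weighted mass at most $2B$. Split it at $|\omega|_1=2B|l|$. This writes $S=S_1+S_2$ with $S_1$ and $S_2$ real, where $S_2$ carries the high frequencies.

The measure of $S_2$ has total mass at most $1/|l|$. The weight $1+|\omega|_1$ is subadditive, so $\|S_2^j\|_{\cB^1}\le2Bj|l|^{1-j}$. Summing the exponential series gives $\|e^{ilS_2}\|_{\cB^1}\le1+2eB|l|$.

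The derivatives of $e^{ilS_1}$ of order at most $d+2$ are bounded on $\R^d$ by $C_{d,B}|l|^{2d+4}$. Multiply by a fixed smooth cutoff that equals one on the cube. The Fourier transform of the product is at most $C_{d,B}|l|^{2d+4}(1+|\omega|)^{-d-2}$. Thus $\|e^{ilS_1}\|_{\cB^1}\le C_{d,B}|l|^{2d+4}$, and the algebra property finishes the argument.

\paragraph{Part (a), other links.}
The function $g(S)$ is bounded and Lipschitz, with constant $B/\kappa$. So \eqref{fejer} and Lemma \ref{oracle} give $\theta_d\ge c/d$.

Since $g\notin C^\infty[-\tau,\tau]$, there is $K>0$ with $|c_k|\ge k^{-K}$ for infinitely many $k$. Let $N=J$ be the largest power of two not exceeding $d/6$. For such $k$, put
\[
q=\lfloor k/N\rfloor,\qquad n=q^{N/2},\qquad Q=k^{K+3}.
\]
For large $k$ we have $n\ge k^{N/3}$. Hence $Q^{800(1+\alpha)}\le n^\theta$ with $\theta=2400(1+\alpha)(K+3)/N$. If $d$ is so large that $\theta\le1$, then Lemma \ref{witness} and Theorem \ref{transfer} apply for all large such $k$. They give $\cR_{n,d}\ge n^{-\theta}/2$ for infinitely many $n$. Thus $\theta_d\le\theta=O(1/d)$.

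\paragraph{Part (b), lower bound on $\theta_\infty$.}
We may assume $\rho>1$. Fix $1<\varrho<\rho$, and let $d\le n$. Let $h$ be the Chebyshev partial sum of $g$ of degree $K$, evaluated at $S$. Then $\cE_\phi(h)\le A\varrho^{-K}$, and $\|h\|_{\cB^1}\le A(6B)^K$ by \eqref{poly}, where $A$ does not depend on $K$, $d$ or $P$. Take $K=\lfloor\log(n/d)/(8\log(6B\varrho))\rfloor$. Lemma \ref{oracle} gives
\[
\cR_{n,d}\le A'(d/n)^{\log\varrho/(16\log(6B\varrho))},
\]
with $A'\ge1$ independent of $n$ and $d$. For $d>n$ this bound is trivial. Now let $\varrho$ increase to $\rho$.

\paragraph{Part (b), upper bound on $\theta_\infty$.}
We may assume $\rho<\infty$. Fix $\varrho>\rho$, so that $|c_k|\ge\varrho^{-k}$ for infinitely many $k$. For such $k$, let $N=J$ be the largest power of two with $e^{2C_1N/k}\le\sqrt B$. Then $N\asymp k\log B$. Put
\[
q=2,\qquad n=2^{N/2},\qquad Q=\varrho^{2k}.
\]
We have $Q^{800(1+\alpha)}\le n^\theta$ with $\theta=C(1+\alpha)\log\varrho/\log B$. If $\theta\ge1$, then $\theta_\infty\le\theta$ by definition.

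Otherwise, Lemma \ref{witness} and Theorem \ref{transfer} apply for all large such $k$, because $\varrho>1$. The resulting regression function has norm at most $C(1+\sqrt B)\le B$. So $\cR_{n,d}\ge n^{-\theta}/2$ along a sequence with $n\to\infty$ and $d=4N+2=O(\log n)$. Along this sequence every factor $d^A$ is $n^{o(1)}$, and therefore $\theta_\infty\le\theta$. Now let $\varrho$ decrease to $\rho$. \qed

\section{Conclusion}
Barron regularity of the class probability does not by itself make a shallow network classifier dimension-free. The network is trained to fit the link of the loss applied to the regression function. Under weight decay, the effort spent on the singularities of the link produces errors of sign elsewhere. For the logistic loss this restores the curse of dimensionality, and either a second hidden layer or an analytic link removes it.

Our lower bounds are worst-case statements about global minimizers in the overparametrized regime. They use finitely supported marginals that depend on $n$. We did not optimize the constants in the exponents, and the one in Theorem \ref{logistic} is of order $10^5$. The exact constants remain open. So do the cases of a uniform marginal, of a hard margin, of the hinge loss, and of networks restricted by width instead of by norm.

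\end{document}
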